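# TiltStep: Learning to Decide With Few Optimal Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that feeds a combinatorial solver can be trained on optimal decisions, which are expensive, or on evaluations of its own decisions, which are cheap. We determine how many optimal decisions remain necessary when polynomially many evaluations are available. Consider a linear predictor with $d$ parameters, a black-box linear solver, and an arbitrary task cost whose regret is within $\varepsilon$ of a linear function of the decision features. With $k$ optimal decisions, the best achievable worst-case expected regret is $\varepsilon(1+d/(k+1))$, up to logarithmic factors in $d$. Training from costs alone therefore loses a factor of about $d$, and about $d$ optimal decisions remove this loss, whatever the number of instances or the scale of the costs. Our algorithm, TiltStep, moves its probe distribution by linear tilts, which cancel the second-order error of ordinary smoothing. It relies on the cost being a fixed function: against evaluation errors of the same size chosen adaptively, every method needs about $d^{3/2}$ or more optimal decisions.

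## 1 Introduction

Hard planning problems are often solved through easier ones. In districting, for example, a model predicts edge weights, a spanning-tree solver turns them into districts, and the districts are judged by simulated routing costs (Ahmed et al., 2024). The solver's objective is linear, while the true cost is not. *Decision-focused learning* (DFL) trains the predictor so that this pipeline makes good decisions. A common approach imitates optimal decisions, each of which requires solving the hard problem once.

Evaluating a candidate decision is usually far cheaper. Nguyen et al. (2026) introduced PolyStepOR, which trains by scoring randomly perturbed predictors and performs well without any optimal decisions. Their analysis gives approximate stationarity of a smoothed loss and, as they note, does not certify the resulting decisions. This leaves open how far evaluations can replace optimal decisions, and how many optimal decisions are needed where they cannot. We answer both questions for linear predictors, measuring regret against the error $\varepsilon$ of the best linear description of the task. We make three contributions:

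1. We give a polynomial-time algorithm that uses $k$ optimal decisions and has expected regret $O(\varepsilon(1+d\log^3(2d)/(k+1)))$. The guarantee is global and holds for all finite feasible sets and all cost functions (Theorem 3).
2. We prove a lower bound that matches up to logarithmic factors. It covers every method with polynomially many queries, including PolyStepOR at $k=0$ (Theorem 5).
3. We show that the upper bound cannot be obtained by treating each evaluation as a linear measurement with an arbitrary bounded error. In that model, regret $O(\varepsilon)$ requires $\widetilde\Omega(d^{3/2})$ optimal decisions (Theorem 6).

## 2 Related work

**Decision-focused learning.** SPO+ and Fenchel–Young losses build convex objectives from reference solutions (Elmachtoub & Grigas, 2022; Blondel et al., 2020). Direct cost minimization avoids these solutions, but its objective is piecewise constant. Schiffer et al. (2026) survey both approaches and the difficulties caused by nonlinear costs. We quantify the trade-off between the two kinds of supervision.

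**Approximately linear costs.** Given an explicit list of actions whose costs are within $\varepsilon$ of linear, a few evaluations yield regret $O(\varepsilon\sqrt d)$. This factor is essentially unavoidable with polynomially many evaluations (Du et al., 2020; Lattimore et al., 2020; see also Chierichetti et al., 2015). When actions are accessible only through a solver, a barycentric spanner (Awerbuch & Kleinberg, 2008) gives $O(\varepsilon d)$. These results use no optimal decisions.

**Learning from optimal decisions.** Apprenticeship learning and inverse optimization fit a linear objective to expert behavior (Abbeel & Ng, 2004; Bärmann et al., 2017). Sakaue et al. (2025) obtain cumulative regret $O(Bd\log k)$ efficiently and extend it to suboptimal experts. Here $B$ bounds the range of the linear costs, which a spanner reduces only to order $\varepsilon d$. When every instance has error at most $\varepsilon$, a spanner followed by the gradient method of Bärmann et al. gives regret $O(\varepsilon(1+d/\sqrt k))$. Either route needs about $d^2$ optimal decisions to guarantee regret $O(\varepsilon)$. Amortila et al. (2022) show that a few expert queries remove a different obstacle, in reinforcement learning with exactly linear values.

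**Techniques.** We use the online regret decomposition of Bärmann et al., occasional label requests (Cesa-Bianchi et al., 2005), and Gaussian gradient estimates (Nesterov & Spokoiny, 2017). Our coordinates approximate the minimal mean width position (Giannopoulos & Milman, 2000), analyzed as in the classical $\ell$-position argument (Figiel & Tomczak-Jaegermann, 1979; Pisier, 1989). The sampling weights resemble those of Jambulapati et al. (2023). Linear tilts are familiar from Riesz products and stochastic localization (Eldan, 2013). Theorem 5 combines the construction of Du et al. with the standard device of hiding a distant point from an oracle (Brieden et al., 2001). To our knowledge, Proposition 4 and the resulting trade-off are new.

## 3 Problem setup

Training instance $i\in\{1,\dots,N\}$ has a finite feasible set $\mathcal X_i\subset\mathbb R^n$, a known feature matrix $\Phi_i\in\mathbb R^{n\times d}$, and an arbitrary task cost $\ell_i:\mathcal X_i\to\mathbb R$, which may include recourse. The predictor outputs $\Phi_i\theta$. The solver returns $S_i(c)\in\arg\min_{x\in\mathcal X_i}c^\top x$, with ties broken by a fixed order. Fix an optimal decision $x_i^\star\in\arg\min\ell_i$, called the *label* of instance $i$. The training loss and regret are

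$$L(\theta)=\frac1N\sum_i\ell_i(S_i(\Phi_i\theta)),\qquad R(\theta)=L(\theta)-\frac1N\sum_i\ell_i(x_i^\star).$$

A learner may call any $S_i$ at any vector. It may evaluate any $\ell_i$ at any point, and is told if the point is infeasible. It may also request the labels of at most $k$ instances of its choice.

Define the mean decision features

$$\psi(\theta)=\frac1N\sum_i\Phi_i^\top S_i(\Phi_i\theta),\qquad \psi^\star=\frac1N\sum_i\Phi_i^\top x_i^\star.$$

The *linearization error* of the task is

$$\varepsilon=\min_{\theta'}\max_{\theta}\,\bigl|R(\theta)-\langle\theta',\psi(\theta)-\psi^\star\rangle\bigr|,\tag{1}$$

and $\theta^\star$ denotes a minimizer. Every training set has such an error, and the learner knows neither $\varepsilon$ nor $\theta^\star$. Suppose that, for some common $\theta'$, the residual $\ell_i(x)-x^\top\Phi_i\theta'$ varies by at most $\varepsilon_i$ over $\mathcal X_i$. Then $\varepsilon\le\frac1N\sum_i\varepsilon_i$, and $\varepsilon$ can be much smaller when these *instance errors* cancel.

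Solver optimality gives $\langle\theta,\psi(\theta)-\psi^\star\rangle\le0$, so

$$R(\theta)\le\varepsilon+\langle\theta^\star-\theta,\ \psi(\theta)-\psi^\star\rangle.\tag{2}$$

In particular $R(\theta^\star)\le\varepsilon$. Regret $O(\varepsilon)$ thus matches the guarantee available to a learner who is handed the best linear model.

Throughout, $|\cdot|$ is the Euclidean norm, $g$ is a standard Gaussian vector, and $\Lambda=\log(2d)$. Scalars $c,C>0$ are absolute constants that may change between uses.

## 4 Method

TiltStep maintains a distribution of probes in feature space and uses the measured slope of the cost as its predictor. It then moves the probes along an unbiased estimate of the difference between its own decisions and the optimal ones. Labels are used only to shape and move the probe distribution.

### 4.1 Evaluating costs between decisions

Let $K_i=\operatorname{conv}\Phi_i^\top(\mathcal X_i-\mathcal X_i)$, and let $K=\frac1N\sum_iK_i$ be their Minkowski average. These sets are symmetric, and we write $h_i$ and $h$ for their support functions. Two passes of the solver compute

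$$y(\theta)=\psi(-\theta)-\psi(\theta)\in\arg\max_{x\in K}\langle\theta,x\rangle.$$

The span of $K$ contains every $K_i$ and can be found with $d$ calls to $y$. After restricting to it, we may assume that $K$ is the unit ball of a norm $\|\cdot\|_K$.

**Proposition 1 (Cost extension).** *With $\operatorname{poly}(d)$ evaluations of $(\psi,L)$, one can compute a predictor $\theta_0$, and evaluate a fixed function $F:\mathbb R^d\to\mathbb R$ at any given point, such that for all $x$*

$$|F(x)-\langle\theta^\star,x\rangle|\le8\varepsilon\|x\|_K,\qquad|\langle\theta_0-\theta^\star,x\rangle|\le4d\varepsilon\|x\|_K.$$

*Consequently $R(\theta_0)\le(4d+1)\varepsilon$.*

The function $F$ writes its argument as a combination of solver outputs and returns the same combination of their costs. It is accurate but generally nonlinear and discontinuous, so it cannot be passed to the solver.

### 4.2 Tilted probes

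**Search coordinates.** We change coordinates by $x\mapsto B^\top x$ and $\theta\mapsto B^{-1}\theta$, which preserves inner products. The aim is for Gaussian noise to nearly fit inside $K$ while labels stay short. For $\Sigma\succeq0$, put $G(\Sigma)=\mathbb E\|\Sigma^{1/2}g\|_K$.

**Proposition 2 (Probe geometry).** *With $N\operatorname{poly}(d)$ solver calls, one can compute coordinates and a probability vector $p$ such that, with probability at least $1-1/d$,*

$$G(I)\le C\Lambda,\qquad \max_{x\in K}|x|\le2d,\qquad \max_{v\in K_i}|v|\le4dNp_i\quad\text{for all }i.$$

Let $v_i=\Phi_i^\top(x_i^\star-S_i(\Phi_i\theta_0))\in K_i$. Drawing $i\sim p$ and requesting its label gives a random vector

$$V=\frac{v_i}{Np_i},\qquad \mathbb EV=\psi^\star-\psi(\theta_0),\qquad|V|\le4d.\tag{3}$$

**Probes.** Fix a horizon $T$ and set $\sigma^2=8\log(2T)$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$. Let $\zeta$ have density $1+\operatorname{clip}(r/\sigma^2)$ at $r$, relative to $\mathcal N(0,\sigma^2)$. To sample it, draw $\eta\sim\mathcal N(0,\sigma^2)$, keep it with probability $(1+\operatorname{clip}(\eta/\sigma^2))/2$, and negate it otherwise. Given an initial covariance $\Sigma_1$ and earlier steps $a_1,\dots,a_{t-1}$, a probe is

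$$U_t=\sum_{s<t}\zeta_sa_s+Z_t,\qquad Z_t\sim\mathcal N(0,\Sigma_t),\qquad\Sigma_t=\Sigma_1-\sigma^2\sum_{s<t}a_sa_s^\top,\tag{4}$$

where $Z_t$ and the copies $\zeta_s$ of $\zeta$ are independent. Each step removes one Gaussian component from the noise and puts back a tilted copy of it.

**Update.** The next predictor is a Monte Carlo estimate of the slope

$$\bar\theta_t=\mathbb E\bigl[F(U_t)\,\Sigma_t^{-1}Z_t\bigr],\tag{5}$$

where the expectation is over the probe only.

> **Algorithm 1: TiltStep with label budget $k$**
>
> 1. Compute $\theta_0$ and set $m=\min\{\lfloor k/3\rfloor,d^2\}$. If $m<\Lambda^3$ or $d$ is below an absolute constant, return $\theta_0$.
> 2. Compute the coordinates and $p$ of Proposition 2. Set $T=m^2$.
> 3. Draw $m$ independent copies $V_j$ of $V$. Set $P=\sum_jV_jV_j^\top+d^2\Lambda^2I$ and $\Sigma_1=34\sigma^2P$.
> 4. For $t=1,\dots,T$:
>    - Let $\theta_t$ be $\theta_0$ plus the average of $(F(U_t)-\langle\theta_0,U_t\rangle)\Sigma_t^{-1}Z_t$ over $J=\operatorname{poly}(d)$ independent probes.
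>    - With probability $1/m$, let $W_t$ be a fresh copy of $V$. Otherwise let $W_t=0$.
>    - Set $a_t=(\psi(\theta_t)-\psi(\theta_0))/m-W_t$.
>    - Leave the loop if it would need more than $2m$ copies of $V$, or if $\Sigma_{t+1}\not\succeq\Sigma_1/2$.
> 5. Return the computed predictor, including $\theta_0$, with the smallest $L$.

**Evaluation budget.** The algorithm requests at most $3m\le k$ labels and makes $N\operatorname{poly}(d)$ solver calls and evaluations. Its other work is polynomial in $N,n,d$ in the real-arithmetic model with random sampling.

## 5 How many optimal decisions are needed?

We state the upper bound, isolate the mechanism behind it, and then give two lower bounds. Appendix A contains the proofs.

**Theorem 3 (Regret with $k$ optimal decisions).** *For every training set and every $k\ge0$, the output $\hat\theta$ of TiltStep satisfies*

$$\mathbb ER(\hat\theta)\le C\varepsilon\left(1+\frac{d\log^3(2d)}{k+1}\right).$$

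Thus $d\log^3(2d)$ labels suffice for regret $O(\varepsilon)$. This number does not depend on $N$, $n$, the number of feasible decisions, the decision margins, or the ratio between the costs and $\varepsilon$. The proof uses only the feasibility of the labels. It therefore also applies to heuristic reference decisions, with $R$ and $\varepsilon$ defined relative to them.

**Why tilting helps.** By Eq. (2), it is enough to bound $\sum_t\langle\theta^\star-\theta_t,a_t\rangle$. Each term is, to first order, the decrease in the smoothed residual $F-\langle\theta^\star,\cdot\rangle$ along a step. The residual is small, so the sum would be small if it telescoped. Translating a Gaussian leaves a second-order error at every step, and these errors accumulate. A linear tilt changes expectations linearly and leaves no such term.

**Proposition 4 (Telescoping slopes).** *Let $F$ be measurable with $|F(x)-\langle\theta^\star,x\rangle|\le\delta\|x\|_K$, and let $\Sigma_1\succ0$. For every sequence with $\sigma^2\sum_{t\le T}a_ta_t^\top\preceq\Sigma_1/2$, the slopes in Eq. (5) satisfy*

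$$\sum_{t\le T}\langle\theta^\star-\bar\theta_t,a_t\rangle\le\delta\Bigl\|\sum_{t\le T}a_t\Bigr\|_K+C\delta\,G(\Sigma_1).$$

The slope $\bar\theta_t$ is determined before $a_t$ is seen, so this is an online regret bound. For isotropic $\Sigma_1$, it depends on the largest eigenvalue of $\sum_ta_ta_t^\top$, whereas the bound for gradient descent depends on the trace.

**What fewer labels cost.** The dependence on $k$ cannot be improved.

**Theorem 5 (Matching lower bound).** *Fix $d,Q\ge1$, $k\ge0$ and $\varepsilon_0>0$. Consider any randomized learner that requests at most $k$ labels and makes at most $Q$ solver calls and evaluations in total. There is a training set with $N\le2d$, $n\le d$ and all instance errors at most $\varepsilon_0$ on which*

$$\mathbb ER(\hat\theta)\ge c\,\varepsilon_0\left(1+\frac{d}{(k+1)\log(2dQ)}\right).$$

*If the feasible sets must be hypercubes known to the learner, the bound holds with the parenthesis replaced by its square root.*

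For a polynomial budget, $\log(2dQ)=O(\Lambda)$, so Theorems 3 and 5 agree up to a factor $O(\Lambda^4)$ for every $k$. The last statement shows that $\Omega(d/\Lambda)$ labels are needed for regret $O(\varepsilon_0)$ even when the solver's problem is trivial.

**The role of a fixed cost function.** Analyses of misspecified linear models usually use only that each observed value is close to a linear function. They remain valid if an adversary chooses each error after seeing the earlier queries. No analysis with this property can prove Theorem 3.

**Theorem 6 (Adaptive errors).** *Suppose the costs are exactly linear, but an adversary who sees the training set and the transcript may perturb each evaluation by up to $\varepsilon_0$. Let $k\ge1$ and $d\ge C\log(2dQ)$. For every learner as in Theorem 5, there are an adversary and a training set with $N=2k$ and $n=d$ such that*

$$\mathbb ER(\hat\theta)\ge c\,\varepsilon_0\min\left\{\frac{d}{\sqrt k\,\log(2dQ)},\ \frac{d^{3/2}}{k\log^{3/2}(2dQ)}\right\}.$$

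The adversary reveals the costs only in the span of the labels already requested. A fixed cost function cannot do this, because each label changes the probe distribution too slightly for a probe to show which labels are known.

## 6 Discussion and conclusion

For linear predictors, $k$ optimal decisions reduce the amplification of the linearization error from about $d$ to about $d/k$, until it becomes constant. Methods that use only evaluations, such as PolyStepOR, cannot avoid the full factor in the worst case. This does not contradict their success on particular tasks. It suggests solving exactly a small random set of instances, whose size follows the number of parameters, and relying on evaluations for the rest.

The results concern the training objective, exact linear solvers, and predictions that enter the solver's objective. They do not cover nonlinear predictors or predicted constraints. We report no experiments, and the degree of the polynomial evaluation budget is high. Reducing that degree and closing the logarithmic gap remain open.

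## A Full analysis and proofs

### A.1 Standard tools

**(T1) Gaussian norms.** $G$ is monotone in the semidefinite order and subadditive. Since $xx^\top\preceq|x|^2I$, this gives $\|x\|_K\le\sqrt{\pi/2}\,|x|\,G(I)$. Every seminorm $\nu$ satisfies $\mathbb E\nu(g)^2\le C(\mathbb E\nu(g))^2$.

**(T2) Symmetrization.** For independent integrable vectors $\xi_t$, independent uniform signs $s_t$ and standard Gaussians $\gamma_t$,

$$\mathbb E\Bigl\|\sum_t(\xi_t-\mathbb E\xi_t)\Bigr\|_K\le2\,\mathbb E\Bigl\|\sum_ts_t\xi_t\Bigr\|_K\le\sqrt{2\pi}\,\mathbb E\Bigl\|\sum_t\gamma_t\xi_t\Bigr\|_K.$$

**(T3) Pisier's inequality** (Pisier, 1989, Chapter 2). If $f:\mathbb R^d\to K$ is measurable and $A=\mathbb E[f(g)g^\top]$, then $\mathbb E\|Ag\|_K\le C\Lambda$.

**(T4) Matrix Chernoff** (Tropp, 2012). Suppose independent positive semidefinite $d\times d$ matrices have norm at most $r$ and expectations summing to $I$. Their sum lies between $I/2$ and $2I$ except with probability $2de^{-1/(8r)}$.

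**(T5) Spanners** (Awerbuch & Kleinberg, 2008). With $O(d^2\Lambda)$ calls to $y$, one can find outputs $b_1,\dots,b_d$ such that every point of $K$ equals $\sum_j\alpha_jb_j$ with $|\alpha_j|\le2$.

**(T6) Frank–Wolfe** (Jaggi, 2013). Given $x\in K$, after $t$ calls to $y$ one has a convex combination of outputs within Euclidean distance $C\operatorname{diam}(K)/\sqrt t$ of $x$.

### A.2 The cost extension

*Proof of Proposition 1.* Attach to each output $y(\theta)$ the measurement $L(-\theta)-L(\theta)$. By Eq. (1), it is within $2\varepsilon$ of $\langle\theta^\star,y(\theta)\rangle$. Compute a spanner, and choose $\theta_0$ so that $\langle\theta_0,b_j\rangle$ equals the measurement of $b_j$ for each $j$. Then $|\langle\theta_0-\theta^\star,x\rangle|\le4d\varepsilon$ on $K$. Since $\psi(\theta_0)-\psi^\star\in K$, Eq. (2) gives the bound on $R(\theta_0)$.

To define $F$, work in the basis $(b_j)$. Here $\|x\|_\infty/2\le\|x\|_K\le\|x\|_1$ and $\operatorname{diam}(K)\le4\sqrt d$. Set $F(0)=0$. For $x\ne0$, try $\lambda=2^l\|x\|_\infty/2$ for $l=0,1,\dots$. Run $Cd^2$ Frank–Wolfe steps toward $x/\lambda$, obtaining $\hat y$, and accept if $\|x/\lambda-\hat y\|_1\le1$. By (T6), acceptance occurs once $\lambda\ge\|x\|_K$. Hence there are $O(\Lambda)$ trials, and the accepted value satisfies $\lambda\le2\|x\|_K$.

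Expanding $x-\lambda\hat y$ in the basis writes $x$ as a linear combination of outputs of $y$ whose absolute coefficients sum to at most $2\lambda\le4\|x\|_K$. Let $F(x)$ be the same combination of their measurements. The procedure is deterministic, and its error is at most $8\varepsilon\|x\|_K$. ∎

### A.3 Search coordinates

*Proof of Proposition 2.* Start in the spanner basis with $B=I$. For invertible $B$, define

$$w(B)=\mathbb Eh(Bg),\qquad H(B)=\mathbb E[B^\top y(Bg)g^\top]=\mathbb E[h(Bg)(gg^\top-I)].$$

The last equality is Gaussian integration by parts, because $y=\nabla h$ almost everywhere. In particular, $H$ is symmetric.

For a unit vector $e$ and $0\le s\le1/10$, put $B_s=B(I+see^\top)$. Then $w(B_s)=\mathbb E[h(Bg)\rho_s(\langle e,g\rangle)]$, where $\rho_s$ is the density of $\mathcal N(0,(1+s)^2)$ relative to $\mathcal N(0,1)$. We have $\partial_s\rho_s(z)=z^2-1$ at $s=0$, and $\partial_s^2\rho_s$ is bounded in Gaussian $L^2$ on this range of $s$. Taylor's formula, Cauchy–Schwarz and (T1) give

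$$w(B_s)\le w+s\,e^\top He+Cs^2w.$$

If $e^\top He\le w/(2d)$, taking $s=c/d$ therefore decreases the potential $\log w-\frac1d\log|\det B|$ by at least $c/d^2$. The potential starts below $\log(2d)$, since $h(\theta)\le2\|\theta\|_1$. It is bounded below by an absolute constant, since $h(\theta)\ge|\theta|/\sqrt d$ and

$$\mathbb E|Bg|\ge c\|B\|_F\ge c\sqrt d\,|\det B|^{1/d}.$$

So at most $O(d^2\Lambda)$ such updates are possible.

In each round, estimate $w$ within one percent and $H$ within $w/(20d)$ in operator norm. By (T1) and Chebyshev's inequality, $\operatorname{poly}(d)$ samples achieve this in all $O(d^2\Lambda)$ rounds with probability at least $1-1/(2d)$. If the least estimated eigenvalue is below $\hat w/(3d)$, update along its eigenvector, which satisfies $e^\top He\le w/(2d)$. Otherwise stop, in which case $H\succeq\frac{w}{4d}I$.

Rescale $B$ so that $d/2\le w\le d$. Then $H\succeq I/8$. Applying (T3) to $f(g)=y(Bg)$ gives $\mathbb E\|B^{-\top}Hg\|_K\le C\Lambda$. Since $H^2\succeq I/64$, (T1) yields $\mathbb E\|B^{-\top}g\|_K\le C\Lambda$. In the new coordinates, we thus have $G(I)\le C\Lambda$ and $\mathbb Eh(g)\le d$. For $x\in K$, it follows that $\sqrt{2/\pi}\,|x|=\mathbb E|\langle g,x\rangle|\le d$, so $|x|\le2d$.

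Finally, draw $J_0=Cd^3$ Gaussians $g_j$. Let $\hat h_i$ be the average of $h_i(g_j)$, and take $p_i$ proportional to $\hat h_i$. With probability at least $1-1/(2d)$,

$$\frac1{J_0}\sum_j|\langle g_j,x\rangle|\ge\frac{|x|}2\quad\text{for all }x,\qquad\frac1N\sum_i\hat h_i\le2d.$$

The first claim follows from Markov's inequality, because symmetrization and contraction bound the expected uniform deviation over unit vectors by $4\sqrt{d/J_0}$. The second follows from Chebyshev's inequality. For $v\in K_i$, these claims give $|v|\le2\hat h_i\le4dNp_i$. ∎

### A.4 Tilted probes

*Proof of Proposition 4.* Put $e(x)=F(x)-\langle\theta^\star,x\rangle$ and $G=G(\Sigma_1)$. Since $Z_t$ is centered and independent of the $\zeta_s$, we have $\mathbb E[\langle\theta^\star,U_t\rangle\Sigma_t^{-1}Z_t]=\theta^\star$. Hence

$$\bar\theta_t-\theta^\star=\mathbb E[e(U_t)\Sigma_t^{-1}Z_t].$$

Write $Z_t=\eta a_t+Z_{t+1}$, with $\eta\sim\mathcal N(0,\sigma^2)$ independent of $Z_{t+1}$ and the $\zeta_s$. Gaussian conditioning gives $\mathbb E[\eta/\sigma^2\mid Z_t]=a_t^\top\Sigma_t^{-1}Z_t$, so

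$$\langle\bar\theta_t-\theta^\star,a_t\rangle=\mathbb E[e(U_t)\,\eta/\sigma^2].\tag{6}$$

The probe $U_{t+1}$ is obtained from $U_t$ by replacing $\eta$ with $\zeta_t$. By the definition of its density,

$$\mathbb Ee(U_{t+1})-\mathbb Ee(U_t)=\mathbb E[e(U_t)\operatorname{clip}(\eta/\sigma^2)].\tag{7}$$

The right sides of Eqs. (6) and (7) differ only through clipping, and

$$\mathbb E\bigl(\eta/\sigma^2-\operatorname{clip}(\eta/\sigma^2)\bigr)^2=\frac{2\sigma}{\sqrt{2\pi}}\int_0^\infty r^2e^{-\sigma^2(1+r)^2/2}\,dr\le e^{-\sigma^2/2}=(2T)^{-4}.$$

Also $\mathbb E\zeta^2=\sigma^2$, and $\sigma\|a_s\|_K\le CG$ because $\sigma^2a_sa_s^\top\preceq\Sigma_1$. The triangle inequality and (T1) give $(\mathbb Ee(U_t)^2)^{1/2}\le C\delta TG$. By Cauchy–Schwarz, Eqs. (6) and (7) differ by at most $C\delta G/T$. Summing over $t$,

$$\sum_t\langle\theta^\star-\bar\theta_t,a_t\rangle\le\mathbb Ee(U_1)-\mathbb Ee(U_{T+1})+C\delta G\le\delta\,\mathbb E\|U_{T+1}\|_K+C\delta G.$$

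It remains to bound the last probe. We have $\mathbb E\zeta=\mathbb E[\eta\operatorname{clip}(\eta/\sigma^2)]\in[0,1]$. Since clipping is odd, $\zeta$ times an independent uniform sign is exactly $\mathcal N(0,\sigma^2)$. By (T2) and (T1),

$$\mathbb E\|U_{T+1}\|_K\le\Bigl\|\sum_ta_t\Bigr\|_K+2\,G\Bigl(\sigma^2\sum_ta_ta_t^\top\Bigr)+G(\Sigma_{T+1})\le\Bigl\|\sum_ta_t\Bigr\|_K+3G.\qquad∎$$

### A.5 The regret bound

The noise must cover the directions of the labels while remaining small in $\|\cdot\|_K$. The next lemma shows that these requirements are compatible.

**Lemma 7 (Label covariance).** *On the success event of Proposition 2, $\Gamma=\mathbb E[VV^\top]$ satisfies $G(\Gamma)\le C\sqrt d\,\Lambda$.*

*Proof.* Let $x=\Gamma^{1/2}g$, and split it as

$$x=d(\Gamma+dI)^{-1}x+\Gamma(\Gamma+dI)^{-1}x.$$

We have $\Gamma(\Gamma+dI)^{-2}\preceq I/(4d)$. The first term therefore has covariance at most $dI/4$ and expected norm at most $C\sqrt d\,\Lambda$.

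For $p_i>0$, write $\tilde v_i=v_i/(Np_i)$ and $\omega_i=\tilde v_i^\top(\Gamma+dI)^{-1}x$. The second term equals

$$\sum_ip_i\,\omega_i\tilde v_i=\frac1N\sum_i\omega_iv_i.$$

Each $\omega_i$ is a centered Gaussian with variance at most $|\tilde v_i|^2/(4d)\le4d$. Truncate it to $[-b,b]$, where $b=4\sqrt{d\Lambda}$. The truncated sum lies in $bK$, since $v_i\in K_i$ and each $K_i$ is symmetric and convex. For the remainder, $\mathbb E(|\omega_i|-b)_+\le C\sqrt d\,e^{-2\Lambda}$, and $\|\tilde v_i\|_K\le Cd\Lambda$ by (T1). Its expected norm is thus at most $C\Lambda$. ∎

*Proof of Theorem 3.* If the algorithm returns in step 1, the bound $R(\theta_0)\le(4d+1)\varepsilon$ proves the claim. Because $\theta_0$ is always a candidate, failure of Proposition 2 contributes at most $5\varepsilon$ to the expectation. We may therefore condition on its success and assume that $d$ is large and $\Lambda^3\le m\le d^2$.

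**Reduction to online regret.** If the loop stops early, continue it for the analysis with $\theta_t=\theta_0$, defining $W_t$ and $a_t$ as before. Each $W_t$ is independent of $\theta_t$, so Eq. (3) gives

$$\mathbb E[a_t\mid\theta_t]=(\psi(\theta_t)-\psi^\star)/m.$$

Using Eq. (2) and $T=m^2$,

$$\mathbb ER(\hat\theta)\le\frac1T\sum_t\mathbb ER(\theta_t)\le\varepsilon+\frac1m\,\mathbb E\sum_t\langle\theta^\star-\theta_t,a_t\rangle.\tag{8}$$

**The loop rarely stops.** Draw all copies of $V$ in advance, and put $\bar P=m\Gamma+d^2\Lambda^2I$. Let $\mathcal E$ be the event that the loop uses at most $2m$ copies and that each of the first three blocks of $m$ copies, starting with those of step 3, satisfies

$$\bar P/2\preceq\sum VV^\top+d^2\Lambda^2I\preceq2\bar P.$$

Apply (T4) after conjugating by $\bar P^{-1/2}$, with $r=16/\Lambda^2$ and the deterministic term split into small pieces. Together with a binomial tail bound, this gives

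$$\Pr(\mathcal E^c)\le e^{-m/3}+6de^{-\Lambda^2/128},$$

which decays faster than every power of $d$. On $\mathcal E$, we have $\sum_tW_tW_t^\top\preceq4\bar P\preceq8P$. Since $|\psi(\theta_t)-\psi(\theta_0)|\le2d$,

$$\sum_ta_ta_t^\top\preceq16P+2T(2d/m)^2I\preceq17P.$$

Thus, on $\mathcal E$, the loop does not stop and the realized sequence meets the hypothesis of Proposition 4.

**Sampling errors.** While the loop runs, $I\preceq\Sigma_t\preceq d^CI$ and $|a_t|\le6d$. Moreover $\|x\|_K\le C\Lambda|x|$ and $|F(x)-\langle\theta_0,x\rangle|\le(4d+8)\varepsilon\|x\|_K$. Each Monte Carlo term therefore has conditional mean $\bar\theta_t-\theta_0$ and second moment at most $d^C\varepsilon^2$. Also $|\theta_0-\theta^\star|\le Cd\Lambda\varepsilon$.

It follows that $\mathbb E|\theta_t-\theta^\star|^2\le d^C\varepsilon^2$ for every $t$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $\varepsilon$ to the expected sum in Eq. (8). On $\mathcal E$, replacing $\theta_t$ by $\bar\theta_t$ costs at most $6dT(d^C\varepsilon^2/J)^{1/2}$, which is at most $\varepsilon$ for a polynomial $J$. Proposition 4 with $\delta=8\varepsilon$, and the bound $\Sigma_1\preceq68\sigma^2\bar P$ on $\mathcal E$, now give

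$$\mathbb E\sum_t\langle\theta^\star-\theta_t,a_t\rangle\le2\varepsilon+8\varepsilon\,\mathbb E\Bigl\|\sum_ta_t\Bigr\|_K+C\varepsilon\sigma G(\bar P).\tag{9}$$

**The two main terms.** Since $\sigma^2\le C\Lambda$, Lemma 7 and (T1) yield

$$\sigma G(\bar P)\le C\sqrt\Lambda\,\bigl(\sqrt{md}\,\Lambda+d\Lambda^2\bigr)\le C(m+d\Lambda^3).$$

Both $\sum_t(\psi(\theta_t)-\psi(\theta_0))/m$ and $\sum_t\mathbb EW_t$ lie in $mK$. The $W_t$ are independent, so (T2) gives

$$\mathbb E\Bigl\|\sum_ta_t\Bigr\|_K\le2m+\sqrt{2\pi}\;\mathbb E\,G\Bigl(\sum_tW_tW_t^\top\Bigr)\le2m+CG(\bar P)+1,$$

where the last $1$ accounts for $\mathcal E^c$. Substituting into Eqs. (8) and (9) gives $\mathbb ER(\hat\theta)\le C\varepsilon(1+d\Lambda^3/m)$. This proves the theorem both when $m=\lfloor k/3\rfloor$ and when $m=d^2$. ∎

### A.6 The matching lower bound

In the remaining proofs, $\beta=\log(C_0dQ)$ for a large absolute constant $C_0$. A $1/2$-net $Y$ of the unit sphere satisfies $\max_{x\in Y}\langle z,x\rangle\ge\frac78|z|$ for every $z$. We construct random training sets, from which averaging yields a fixed one. Rescaling the costs sets the error to $\varepsilon_0$.

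*Proof of Theorem 5.* Let $N=2(k+1)$ and $r=\lfloor d/N\rfloor$.

If $r<128\beta$, it suffices to force regret $\varepsilon_0/2$. Use instead two instances with feasible set $\{0,1\}$, identical features and tie-breaking, and costs $\varepsilon_0x$ and $-\varepsilon_0x$. Every predictor makes the same decision on both and has regret $\varepsilon_0/2$.

Otherwise put $\tau=\sqrt{2\beta/r}\le1/8$. Let $\Phi_i$ select the $i$th block of $r$ parameters. Draw independent uniform vectors $u_i\in\{\pm r^{-1/2}\}^r$, take a fixed $1/2$-net $Y$ of the unit sphere in $\mathbb R^r$, and set

$$\mathcal X_i=Y\cup\{-u_i/(4\tau)\},\qquad\ell_i(x)=\langle u_i,x\rangle\,\mathbf 1\{|\langle u_i,x\rangle|>\tau\}.$$

Ties favor $Y$. With $\theta'=(u_1,\dots,u_N,0)$, every instance error is at most $2\tau$. Any decision in $Y$ has regret at least $1/(4\tau)-1\ge1/(8\tau)$.

Consider an idealized run in which an unlabeled instance behaves as if $\mathcal X_i=Y$ and $\ell_i=0$. Once its label is requested, it answers truthfully. Given the transcript, $u_i$ remains uniform for each unlabeled $i$. Call a vector $z$ submitted to such an instance *exceptional* if $|\langle u_i,z\rangle|>\tau|z|$. Count solver inputs, evaluation points, and the final predictions $\Phi_i\hat\theta$ as submitted vectors. By Hoeffding's inequality, each is exceptional with probability at most $2e^{-\beta}$. There are at most $Q+d$ of them, so with probability at least $1/2$ none is exceptional.

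On that event, the real and idealized runs agree. At a nonexceptional solver input $z\ne0$, the hidden point has objective at least $-|z|/4$, while some point of $Y$ attains $-\frac78|z|$ or less. A nonexceptional evaluation point is either infeasible or a point of $Y$ with cost zero. The final decision on every unlabeled instance also lies in $Y$. At least half the instances are unlabeled, so

$$\mathbb ER(\hat\theta)\ge\frac1{32\tau}=2\tau\cdot\frac{r}{128\beta}.$$

Since $r\ge\max\{128\beta,\,d/(4(k+1))\}$, this is the claimed bound.

For hypercubes, take $\mathcal X_i=\{\pm1\}^r$ and replace the threshold in $\ell_i$ by $\tau\sqrt r$. The instance errors are at most $2\sqrt{2\beta}$, and each optimal cost is $-\sqrt r$. Apply the same argument to the evaluation points and the final decisions. With probability at least $1/2$, all of those on unlabeled instances have cost zero. Hence $\mathbb ER(\hat\theta)\ge\sqrt r/4$, which is $c\sqrt{r/\beta}$ times the error. ∎

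### A.7 Adaptive errors

*Proof of Theorem 6.* Let $M=\min\{2k,\lfloor c_0d/\beta\rfloor\}\ge1$ and $\tau=1/(4\sqrt{M+1})$. Choose the constant $c_0$ small enough that $\tau d\ge100\sqrt{d\beta}$.

**Construction.** Draw independent standard Gaussian vectors $u,g_0,\dots,g_M$, and put $w_j=\tau u+g_j$. Let $Y$ be a $1/2$-net of the unit sphere, scaled by $b=60\sqrt\beta$. All $2k$ instances have $\Phi_i=I$ and cost $-\langle u,x\rangle$. An ordinary instance has feasible set

$$\mathcal X_0=Y\cup\{2w_0,w_1,\dots,w_M\}.$$

A uniformly random set of $M$ instances is *special*. These are matched at random with the indices $1,\dots,M$, and special instance $j$ also contains $4w_j$.

Except with probability $Cde^{-\beta}$, we have $|u|^2\in[0.95d,1.05d]$ and $|\langle u,g_j\rangle|\le2\sqrt{d\beta}$ for all $j$. Then $\langle u,w_j\rangle\in[0.9\tau d,1.1\tau d]$, and $\langle u,x\rangle\le\tau d$ on $Y$. The label of an ordinary instance is therefore $2w_0$. The label of special instance $j$ is $4w_j$, and there every point of $\mathcal X_0$ has regret at least $\tau d$.

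**Idealized run.** A special instance is *discovered* when its label is requested. By exchangeability, number the special instances in order of discovery. After $s$ discoveries, let $\Pi_s$ be the projection onto the span of $w_0,\dots,w_s$. In the idealized run, labels are as above, all points involving an undiscovered $w_j$ are treated as absent, and evaluating a feasible $x$ returns $-\langle\Pi_su,x\rangle$. The actual adversary gives this answer whenever it is within $b\sqrt{2\beta}$ of the truth, and answers truthfully otherwise.

Condition on the learner's randomness, the positions of the special instances, $w_0,\dots,w_s$, and $\Pi_su$. These determine every query made after exactly $s$ discoveries. Given $w_0,\dots,w_s$, the vector $u$ is an isotropic Gaussian with variance at most one and mean

$$\mu_s=\frac{\tau}{1+(s+1)\tau^2}\sum_{i\le s}w_i,$$

which lies in the range of $\Pi_s$. Hence $u-\Pi_su$ is conditionally a centered Gaussian with covariance at most $I$, independent of the $g_j$ with $j>s$.

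Write solver inputs as $-z$, so that the solver maximizes $\langle z,x\rangle$, and count $\hat\theta$ as one more input. Gaussian tail bounds and a union bound show that, except with probability $CdQe^{-\beta}$,

$$|\Pi_s(u-\mu_s)|\le\sqrt{s+1}+\sqrt{2\beta},\qquad|\langle z,\tau(u-\Pi_su)+g_j\rangle|\le2\sqrt\beta\,|z|,\qquad|\langle u-\Pi_su,x\rangle|\le b\sqrt{2\beta}.$$

These hold for all stages $s$, all $j>s$, all solver inputs at stage $s$, and all points $x\in Y$ evaluated at stage $s$. For large $C_0$, all the exceptional events together have probability at most $1/8$.

**The two runs agree.** Outside the exceptional events, the adversary gives the idealized answers on $Y$. The answers on discovered points are exact, and an undiscovered point is submitted with probability zero. For a solver input with $z\ne0$, let $A$ be the maximum of $\langle z,x\rangle$ over $Y\cup\{2w_0,w_1,\dots,w_s\}$. Then $A\ge\frac78b|z|\ge48\sqrt\beta\,|z|$, and $\langle z,w_i\rangle\le A$ for all $i\le s$. For $j>s$,

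$$\begin{aligned}\langle z,w_j\rangle&=\tau\langle z,\mu_s\rangle+\tau\langle z,\Pi_s(u-\mu_s)\rangle+\langle z,\tau(u-\Pi_su)+g_j\rangle\\&\le\tau^2(M+1)A+3\sqrt\beta\,|z|\ \le\ A/8.\end{aligned}$$

So neither $w_j$ nor $4w_j$ is returned. At $z=0$, ties favor $Y$. The runs therefore agree, and the final decision on each undiscovered special instance lies in $\mathcal X_0$.

**Regret.** In the idealized run, nothing distinguishes unlabeled special instances from ordinary ones. With $k$ labels among $2k$ instances, the expected number discovered is at most $M/2$. Therefore

$$\mathbb ER(\hat\theta)\ge\Bigl(\frac M2-\frac M8\Bigr)\frac{\tau d}{2k}\ge c\,\frac{d\sqrt M}{k}.$$

The evaluation error is at most $b\sqrt{2\beta}\le C\beta$. Dividing by it and substituting the definition of $M$ proves the claim. ∎
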